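# A switching method for quasi-monotone equilibrium problems in Hadamard spaces: strong convergence under local regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce a method for equilibrium problems in Hadamard spaces which switches between explicit proximal steps and Halpern steps, and which stores a fixed number of points. The bifunction is assumed to be quasi-monotone, upper semicontinuous in its first argument, and convex and lower semicontinuous in the second. We also impose two local one-sided continuity conditions, both implied by Lipschitz continuity on bounded sets. We prove that the generated sequence either tends to infinity or converges strongly to a solution, and that it converges whenever the bifunction is coercive. Neither Δ-upper semicontinuity nor a solution of the dual (Minty) problem is required. For solvable pseudo-monotone problems the first local condition suffices, and the limit is the solution closest to a prescribed point. For Lipschitz bifunctions on bounded feasible sets we also obtain a polynomial complexity bound, independent of dimension and curvature.

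**Keywords** Equilibrium problem · Hadamard space · Halpern regularization · Quasi-monotone bifunction · Strong convergence

**Mathematics Subject Classification** 90C33 · 47J25 · 90C25

## 1 Preliminaries

Throughout, $(X,d)$ is a Hadamard space, that is, a complete geodesic metric space in which

$$d^2((1-t)x\oplus ty,z)\le (1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y) \tag{1.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. Such spaces satisfy the Cauchy–Schwarz inequality (Berg and Nikolaev 2008, Corollary 3):

$$d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\le 2\,d(a,b)\,d(c,e)\qquad\forall a,b,c,e\in X. \tag{1.2}$$

Let $K\subset X$ be nonempty, closed and convex. The metric projection $P_K$ satisfies (Bačák 2014, Theorem 2.1.12)

$$d^2(P_K(w),y)+d^2(w,P_K(w))\le d^2(w,y)\qquad\forall w\in X,\ y\in K. \tag{1.3}$$

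Strong convergence means convergence in the metric. A bounded sequence Δ-converges to $x$ if, along each of its subsequences $\{x^n\}$, the point $x$ minimizes $\limsup_n d(\cdot,x^n)$.

Consider a bifunction $f:K\times K\to\mathbb R$ such that

- **C1:** $f(x,x)=0$ for all $x\in K$,
- **C2:** $f(\cdot,y)$ is upper semicontinuous in the metric topology for all $y\in K$,
- **C3:** $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in K$.

The solution sets of the equilibrium problem $EP(f,K)$ and of its dual are, respectively,

$$S=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\},\qquad S^d=\{p\in K: f(y,p)\le0\ \ \forall y\in K\}.$$

By C3, $S^d$ is closed and convex. The bifunction is *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, and *quasi-monotone* if $f(x,y)>0$ implies $f(y,x)\le0$. Pseudo-monotonicity gives $S\subset S^d$, whereas a solvable quasi-monotone problem may have $S^d=\emptyset$.

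Following Khatibzadeh and Mohebbi (2019), we call $f$ *coercive* if for every sequence $\{w^n\}\subset K$ tending to infinity there is $p\in K$ with $f(w^n,p)\le0$ for all large $n$. This holds, for instance, if $K$ is bounded or $S^d\ne\emptyset$.

For $x\in K$ and $m>0$ we write

$$z_m(x)=\operatorname*{argmin}_{y\in K}\Big\{f(x,y)+\frac m2d^2(x,y)\Big\},\qquad R(x)=-\min_{y\in K}\Big\{f(x,y)+\frac12d^2(x,y)\Big\}\ge0 .$$

**Lemma 1.1** (see Jost 1997, Lemma 3.1.2; Iusem and Mohebbi 2020, Proposition 2.2) *Under C1 and C3, the point $z=z_m(x)$ exists, is unique, and satisfies*

$$d^2(z,y)\le d^2(x,y)-d^2(x,z)+\frac2m\,[f(x,y)-f(x,z)]\qquad\forall y\in K. \tag{1.4}$$

*In particular, taking $y=x$,*

$$m\,d^2(x,z)\le -f(x,z). \tag{1.5}$$

**Lemma 1.2** *Assume C1–C3.*

(i) *Let $x\in K$, $\theta\ge0$ and $\delta>0$. If $f(x,y)\ge-\theta$ for all $y\in K$ with $d(x,y)\le\delta$, then $f(x,y)\ge-\theta\max\{1,d(x,y)/\delta\}$ for all $y\in K$.*

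(ii) *If $\{x^n\}\subset K$, $x^n\to x$ and $R(x^n)\to0$, then $x\in S$.*

*Proof* (i) If $d(x,y)>\delta$, let $w\in[x,y]$ be at distance $\delta$ from $x$. By C1 and C3, $-\theta\le f(x,w)\le \delta f(x,y)/d(x,y)$.

(ii) We have $f(x^n,w)\ge-R(x^n)-\frac12d^2(x^n,w)$, so C2 gives $f(x,w)\ge-\frac12d^2(x,w)$ for all $w\in K$. Taking $w=(1-t)x\oplus ty$ yields $tf(x,y)\ge-\frac{t^2}2d^2(x,y)$. Divide by $t$ and let $t\to0^+$. □

Our starting point is the work of Iusem and Mohebbi (2020). They consider a bifunction defined on $X\times X$ with the following properties:

- **B1:** $f$ vanishes on the diagonal.
- **B2:** $f$ is continuous.
- **B3:** $f$ is convex in its second argument.
- **B4:** $f$ is pseudo-monotone.
- **B5:** $f$ is Lipschitz continuous on bounded sets.
- **B6:** $f$ is Δ-upper semicontinuous in its first argument.

Assuming B1–B6 and $S\neq\emptyset$, they prove that an extragradient method with linesearch Δ-converges to a solution (their Theorem 2.13). They also prove that its Halpern regularization, called EMLH, converges strongly to $P_S(u)$, where $u\in X$ is prescribed (their Theorem 3.8). In these proofs, B4 makes every solution a dual solution, which controls the iterates, and B6 identifies the Δ-cluster points. Assumption B6 is restrictive: it can fail even for continuous monotone variational inequalities (Steck 2018).

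We turn to related results. In Hadamard spaces, Khatibzadeh and Mohebbi (2019) study the proximal point method for pseudo-monotone bifunctions. They also prove existence of solutions under C1–C3, coercivity and *proper* quasi-monotonicity, a strictly stronger property than quasi-monotonicity. Després and Pischke (2026) obtain strong convergence, with rates and without weak compactness arguments, for pseudo-monotone bifunctions of Lipschitz type that are strongly quasiconvex in the second argument.

In Hilbert spaces, Dinh and Kim (2016) and Deng et al. (2020) replace monotonicity by the assumption $S^d\ne\emptyset$. They require joint weak continuity and accumulate halfspaces along the iterations. In the same line of work, Dinh et al. (2026) dispense with joint weak continuity. These Hilbert space results need no monotonicity, so they are not contained in ours. Existence of solutions for quasi-monotone variational inequalities, with no dual solution assumed, goes back to Aussel and Hadjisavvas (2004).

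We now describe what this paper adds. We construct a method which converges strongly under hypotheses weaker than those of Iusem and Mohebbi (2020) in the following respects.

1. B4 is relaxed to quasi-monotonicity, and the dual problem may have no solution. Solvability is replaced by coercivity, which follows from solvability under B4.
2. B6 is dropped.
3. B2 and B5 are relaxed to separate semicontinuity and to the local conditions C5 and C6 below.

In the solvable pseudo-monotone case we recover the limit $P_S(u)$ without C6. We know of no earlier strongly convergent method for quasi-monotone equilibrium problems without dual solutions in general Hadamard spaces.

The main tool is a comparison of the iterates with one another, rather than with a solution. Quasi-monotonicity says that for any two points $x,y$, either $f(x,y)\le0$ or $f(y,x)\le 0$. We show that this alternative forces the iterates to be relatively compact in the metric topology, as long as they stay bounded.

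Several ingredients are borrowed. The proximal step is the first step of the extragradient method, and the step towards $u$ is due to Halpern (1967). Switching between two kinds of steps according to a constraint is an idea of Polyak (1967). The induction on pairs of indices is inspired by Crandall and Liggett (1971) and Kobayashi (1975). Proposition 2.7 is an approximate form of the invariant of hybrid projection methods (see Solodov and Svaiter 2000).

The next example lies outside the scope of the convergence theorems quoted above. It adapts a three-point construction which we recall from Daniilidis and Hadjisavvas (1999).

**Example 1.3** Let $Y$ be a Hadamard space containing a sequence $\{\xi^n\}$ which Δ-converges to $o$, with $d(\xi^n,o)=1$. For instance, $Y$ can be $\ell^2$, or a tree with infinitely many rays issuing from $o$. Identify $\mathbb R^2$ with $\mathbb C$, and for $j\in\mathbb Z/3\mathbb Z$ put

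$$a_j=e^{2\pi \mathrm i j/3},\qquad n_j=-\big(\tfrac14+\mathrm i\big)a_j,\qquad T(x)=\sum_j\max\big\{0,\tfrac15-|x-a_j|\big\}\,n_j .$$

Take $X=\mathbb R^2\times Y$, $K=\{(x,\xi):|x|\le2,\ d(\xi,o)\le1\}$ and

$$f((x,\xi),(y,\zeta))=\frac{\langle T(x),y-x\rangle}{1+d(\xi,o)} .$$

Then B1–B3 and B5 hold, and $f$ is coercive because $K$ is bounded.

The field $T$ vanishes outside three disjoint discs and has constant direction in each of them. Since $\langle n_j,a_{j+1}-a_j\rangle=\frac38-\frac{\sqrt3}2<-\frac25|n_j|$, we have $\langle T(x),y-x\rangle\le0$ for $x$ in the $j$-th disc and $y$ in the next one. Hence $f$ is quasi-monotone.

For every $p\in\mathbb R^2$ we have $\sum_j\langle n_j,p-a_j\rangle=\frac34>0$, so $S^d=\emptyset$. As $(0,o)\in S$, B4 fails. B6 fails too, because

$$f((a_0,\xi^n),(a_1,o))=\tfrac12f((a_0,o),(a_1,o))>f((a_0,o),(a_1,o)).$$

In Sect. 2 we define a finite switching procedure, prove the comparison estimates and derive a complexity bound. In Sect. 3 we restart the procedure with decreasing tolerances and prove strong convergence. The remaining assumptions are as follows.

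- **C4:** $f$ is quasi-monotone, i.e. $\min\{f(x,y),f(y,x)\}\le0$ for all $x,y\in K$.
- **C5:** Every point of $K$ has a neighborhood $V$ in $K$ with this property: for each $\theta>0$ there is $\delta>0$ such that $f(x,y)\ge-\theta$ whenever $x\in V$, $y\in K$ and $d(x,y)\le\delta$.
- **C6:** For every $s\in S$ there are $a,M>0$ and a neighborhood $V$ of $s$ in $K$ such that $f(x,y)\ge-M\,d^a(x,s)$ whenever $x\in V$, $y\in K$ and $d(x,y)\le1$.

The method uses none of the constants in C5 and C6. In many spaces C5 imposes nothing beyond B1–B3, as we show next.

**Proposition 1.4** *Assume that $f:X\times X\to\mathbb R$ satisfies B1–B3. Then C1–C3 hold. Moreover:*

(i) *B5 implies C5 and C6.*

(ii) *C5 holds if $f$ is uniformly continuous on bounded sets, or if $K$ is locally compact.*

(iii) *C5 holds if every nontrivial geodesic of $X$ extends to a geodesic ray, as in Hilbert spaces, Hadamard manifolds and the Hilbert ball.*

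*Proof* The first assertion is clear.

(i) Let $M$ be a Lipschitz constant on a sufficiently large ball. For the points involved in C5, $f(x,y)\ge f(x,x)-Md(x,y)=-Md(x,y)$. For those involved in C6, $f(x,y)\ge f(s,y)-Md(x,s)\ge-Md(x,s)$.

(ii) In both cases each point of $K$ is the center of a ball $U$ of $K$ such that $f$ is uniformly continuous on $U\times U$. Take as $V$ the concentric ball of half the radius, and use B1.

(iii) Fix $\bar x\in K$. By B1 and B2 there is $t>0$ such that $f(x,w)\le1$ whenever $d(x,\bar x)\le t$ and $d(w,\bar x)\le2t$. For such an $x$ and for $y\ne x$, choose $w\in X$ with $x\in[y,w]$ and $d(x,w)=t$. By B1 and B3, $0\le tf(x,y)+d(x,y)f(x,w)$. Hence $f(x,y)\ge-d(x,y)/t$. □

## 2 Switching procedure and strong compactness

In this section $f$ satisfies C1–C4, and $u\in X$ is fixed. The Switching Procedure (SP) has three parameters: a *tolerance* $\varepsilon\in(0,\frac12]$, an integer $m\ge1$ and a threshold $\rho\ge0$. It updates a point $v^j\in K$, a *level* $q_j$ and a counter $c_j$.

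**1. Initialization:**

$$v^0=P_K(u),\qquad q_0=d^2(u,v^0),\qquad c_0=0 .$$

**2. Step $j$:** Apply the first of the following rules which is applicable.

(a) If $c_j=m$ or $R(v^j)\le\rho$, stop. The run is *complete*.

(b) If $q_j\ge1/\varepsilon$, stop. The run is *interrupted*.

(c) If $d^2(u,v^j)>q_j$, make a *Halpern step*:

$$v^{j+1}=P_K\big(\varepsilon u\oplus(1-\varepsilon)v^j\big),\qquad q_{j+1}=q_j+\varepsilon^2,\qquad c_{j+1}=0 .$$

(d) Compute $z=z_m(v^j)$. If $f(v^j,z)<-\varepsilon^2$, stop; the run is *interrupted*. Otherwise make a *proximal step*:

$$v^{j+1}=z,\qquad q_{j+1}=q_j,\qquad c_{j+1}=c_j+1 .$$

Thus SP makes proximal steps inside a ball centered at $u$. When the iterate leaves the ball, it is pulled back with weight $\varepsilon$, while the squared radius grows only by $\varepsilon^2$.

Every run is finite, since it has at most $\varepsilon^{-3}+1$ Halpern steps and at most $m$ consecutive proximal steps. The levels are nondecreasing, and $0\le c_j\le m$. We call the pairs $(v^j,q_j)$ the *states* of the run.

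**Proposition 2.1** *The following statements hold for every run of SP.*

(i) *If step $j$ is proximal, then $d^2(v^j,v^{j+1})\le\varepsilon^2/m$ and*

$$d^2(v^{j+1},y)\le d^2(v^j,y)+\frac2m\,[f(v^j,y)+\varepsilon^2]\qquad\forall y\in K. \tag{2.1}$$

(ii) *If step $j$ is a Halpern step, then*

$$d^2(v^{j+1},y)\le(1-\varepsilon)d^2(v^j,y)+\varepsilon\,[d^2(u,y)-(1-\varepsilon)q_j]\qquad\forall y\in K. \tag{2.2}$$

(iii) *$d(u,v^j)\le\sqrt{q_j}+\varepsilon$. Hence $d^2(u,v^j)\le q_j+3\varepsilon Q$ whenever $Q\ge\max\{1,q_j\}$.*

(iv) *Let $I$ be an index of the run, let $h>0$, and let $i$ be the first index with $q_i\ge q_I-h$. If $i>0$, then the number $n$ of Halpern steps among $i,\dots,I-1$ satisfies $(1-\varepsilon)^n\le\varepsilon/h$.*

*Proof* (i) Combine (1.4) and (1.5) with $f(v^j,v^{j+1})\ge-\varepsilon^2$.

(ii) Combine (1.3) and (1.1) with $d^2(u,v^j)>q_j$.

(iii) We use induction, the case $j=0$ being clear. A proximal step starts at distance at most $\sqrt{q_j}$ from $u$ and has length at most $\varepsilon$. For a Halpern step, put $w=\varepsilon u\oplus(1-\varepsilon)v^j$. Since $v^j\in K$, we have $d(w,v^{j+1})\le d(w,v^j)$. Therefore $d(u,v^{j+1})\le d(u,w)+d(w,v^j)=d(u,v^j)$.

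(iv) Since $q_i\le q_{i-1}+\varepsilon^2<q_I-h+\varepsilon^2$, we get $n\varepsilon^2>h-\varepsilon^2$. Thus $1+n\varepsilon\ge h/\varepsilon$, and $(1-\varepsilon)^n\le(1+n\varepsilon)^{-1}\le\varepsilon/h$. □

We now consider two runs, possibly identical, and mark the data of the second one with a tilde. Put

$$\eta=\max\{\varepsilon,\tilde\varepsilon\},\qquad g(i,j)=d^2(v^i,\tilde v^j)-|q_i-\tilde q_j| .$$

**Lemma 2.2** *Let $Q\ge\max\{1,q_i,\tilde q_j\}$.*

(i) *$g(0,j)\le3\eta Q$.*

(ii) *If step $i$ of the first run is a Halpern step, then $g(i+1,j)\le(1-\varepsilon)g(i,j)+5\varepsilon\eta Q$.*

(iii) *If it is a proximal step and $f(v^i,\tilde v^j)\le0$, then $g(i+1,j)\le g(i,j)+2\varepsilon^2/m$.*

*The same statements hold with the two runs exchanged.*

*Proof* (i) By (1.3) and Proposition 2.1(iii),

$$d^2(v^0,\tilde v^j)\le d^2(u,\tilde v^j)-q_0\le\tilde q_j-q_0+3\eta Q.$$

(ii) By Proposition 2.1(iii), $d^2(u,\tilde v^j)-(1-\varepsilon)q_i\le|q_i-\tilde q_j|+4\eta Q$. So (2.2) gives

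$$d^2(v^{i+1},\tilde v^j)\le(1-\varepsilon)d^2(v^i,\tilde v^j)+\varepsilon|q_i-\tilde q_j|+4\varepsilon\eta Q .$$

Now use $|q_{i+1}-\tilde q_j|\ge|q_i-\tilde q_j|-\varepsilon^2$ and $\varepsilon^2\le\varepsilon\eta Q$.

(iii) This is (2.1) with $y=\tilde v^j$. □

The first key estimate says that a run cannot move far unless its level changes.

**Proposition 2.3** *Any two states of the same run with $Q\ge\max\{1,q_i,q_j\}$ satisfy*

$$d^2(v^i,v^j)\le|q_i-q_j|+13\varepsilon Q. \tag{2.3}$$

*Moreover, if $q_j\ge1$, then*

$$d(u,v^j)\ge(1-5\sqrt\varepsilon)\sqrt{q_j}. \tag{2.4}$$

*Proof* Take the two runs to be identical, so that $g$ is symmetric and $\eta=\varepsilon$. We prove by induction on $i+j$ that

$$g(i,j)\le9\varepsilon Q+\frac{4\varepsilon^2}m(c_i+c_j). \tag{2.5}$$

If $i=0$ or $j=0$, this follows from Lemma 2.2(i). So let $i,j\ge1$.

Suppose first that one of the steps $i-1$, $j-1$ is a Halpern step, say step $i-1$. By Lemma 2.2(ii), the induction hypothesis and $c_{i-1}\le m$,

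$$g(i,j)\le9\varepsilon Q-9\varepsilon^2Q+4\varepsilon^2+\frac{4\varepsilon^2}mc_j+5\varepsilon^2Q\le9\varepsilon Q+\frac{4\varepsilon^2}mc_j ,$$

which gives (2.5).

Suppose now that both steps are proximal. By C4 and symmetry, we may assume that $f(v^{i-1},v^{j-1})\le0$. Then (2.1) gives

$$d^2(v^i,v^{j-1})-d^2(v^{i-1},v^{j-1})\le\frac{2\varepsilon^2}m .$$

By (1.2) and Proposition 2.1(i),

$$d^2(v^i,v^j)+d^2(v^{i-1},v^{j-1})-d^2(v^i,v^{j-1})-d^2(v^{i-1},v^j)\le2\,d(v^i,v^{i-1})\,d(v^{j-1},v^j)\le\frac{2\varepsilon^2}m .$$

Adding these two inequalities and using $q_i=q_{i-1}$, we obtain $g(i,j)\le g(i-1,j)+4\varepsilon^2/m$. Since $c_i=c_{i-1}+1$, (2.5) follows from the induction hypothesis.

This proves (2.5). It implies (2.3), because $8\varepsilon^2\le4\varepsilon Q$.

We turn to (2.4). If no Halpern step precedes index $j$, then $q_j=q_0\le d^2(u,v^j)$. Otherwise, let step $i<j$ be the last such step. Then $q_i=q_j-\varepsilon^2$ and $d(u,v^i)>\sqrt{q_i}\ge\sqrt{q_j}-\varepsilon$. Also, (2.3) gives $d^2(v^i,v^j)\le14\varepsilon q_j$. Since $\varepsilon+\sqrt{14\varepsilon q_j}\le5\sqrt{\varepsilon q_j}$, the triangle inequality gives (2.4). □

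The second key estimate compares runs with unrelated parameters.

**Proposition 2.4** *If $(v^I,q_I)$ and $(\tilde v^J,\tilde q_J)$ are states of two runs and $Q\ge\max\{1,q_I,\tilde q_J\}$, then*

$$d(v^I,\tilde v^J)\le\sqrt{|q_I-\tilde q_J|}+12\sqrt Q\,\eta^{1/4}. \tag{2.6}$$

*Proof* Put $h=\sqrt\eta$. Let $i_0$ and $j_0$ be the first indices with $q_{i_0}\ge q_I-h$ and $\tilde q_{j_0}\ge\tilde q_J-h$. We claim that

$$g(i,j)\le18Qh\quad\text{for some } i_0\le i\le I,\ \ j_0\le j\le J. \tag{2.7}$$

If $i_0=0$ or $j_0=0$, this follows from Lemma 2.2(i). Assume that both indices are positive, and define

$$G(i,j)=g(i,j)-\frac{2\varepsilon^2c_i}m-\frac{2\tilde\varepsilon^2\tilde c_j}{\tilde m}-7\eta Q .$$

By Proposition 2.1(iii), $G(i_0,j_0)\le(2\sqrt Q+1)^2\le9Q$.

We build a path of pairs of indices, starting at $(i_0,j_0)$. As long as $i<I$ and $j<J$, we move to $(i+1,j)$ if $f(v^i,\tilde v^j)\le0$. Otherwise $f(\tilde v^j,v^i)\le0$ by C4, and we move to $(i,j+1)$.

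Consider a move of the first kind. If step $i$ is proximal, Lemma 2.2(iii) gives $G(i+1,j)\le G(i,j)$. If it is a Halpern step, then $c_{i+1}=0$, and Lemma 2.2(ii) gives

$$G(i+1,j)\le(1-\varepsilon)G(i,j)+2\varepsilon^2+5\varepsilon\eta Q-7\varepsilon\eta Q\le(1-\varepsilon)G(i,j).$$

Moves of the second kind are symmetric. Hence $\max\{G,0\}$ does not increase along the path, and each Halpern step reduces it at least by the factor $1-\varepsilon$ or $1-\tilde\varepsilon$, according to the run to which the step belongs.

When the path ends, it has used all the steps $i_0,\dots,I-1$ of the first run, or all the steps $j_0,\dots,J-1$ of the second. By Proposition 2.1(iv), the product of the corresponding factors is at most $\eta/h=h$. So at the final pair,

$$g(i,j)\le9Qh+7\eta Q+4\eta^2\le18Qh ,$$

which proves (2.7).

For a pair as in (2.7) we have $|q_i-\tilde q_j|\le|q_I-\tilde q_J|+h$, and therefore

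$$d^2(v^i,\tilde v^j)\le|q_I-\tilde q_J|+19Qh.$$

By (2.3), both $d^2(v^i,v^I)$ and $d^2(\tilde v^j,\tilde v^J)$ are at most $14Qh$. Now (2.6) follows from the triangle inequality, since $\sqrt{19}+2\sqrt{14}<12$. □

**Corollary 2.5** *For each $n$, let $(w^n,\lambda_n)$ be a state of a run with tolerance $\varepsilon_n$. If $\varepsilon_n\to0$ and $\lambda_n\to\lambda<\infty$, then $\{w^n\}$ converges strongly to a point of $K$, which depends only on $\lambda$.*

*Proof* By (2.6), $\{w^n\}$ is a Cauchy sequence. For the last assertion, interlace two sequences with the same $\lambda$. □

Next we show that complete runs end near solutions.

**Proposition 2.6**

(i) *Suppose that a run stops at index $J$ with $c_J=m$. Let $Q\ge\max\{1,q_J\}$ and $\delta=\sqrt{13\varepsilon Q}$. For every $y\in K$ there is $w\in K$ such that*

$$d(w,v^J)\le\delta,\qquad f(w,y)\ge-\delta\,d(v^J,y)-\delta^2 .$$

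(ii) *Consider a sequence of complete runs with bounded terminal levels, whose tolerances and thresholds tend to $0$. If their terminal points converge strongly to $\bar x$, then $\bar x\in S$.*

*Proof* (i) The steps $J-m,\dots,J-1$ are proximal. By (2.3), the points $v^{J-m},\dots,v^{J-1}$ lie within distance $\delta$ of $v^J$. Let $w$ be one of them at which $f(\cdot,y)$ is largest. Summing (2.1) over these $m$ steps, we get

$$-2\delta\,d(v^J,y)-\delta^2\le d^2(v^J,y)-d^2(v^{J-m},y)\le2f(w,y)+2\varepsilon^2 .$$

The result follows because $2\varepsilon^2\le\delta^2$.

(ii) If infinitely many of the runs stop by the test $R(v^J)\le\rho$, apply Lemma 1.2(ii). Otherwise, fix $y\in K$. Item (i) provides points $w^n\to\bar x$ with $\liminf_n f(w^n,y)\ge0$. By C2, $f(\bar x,y)\ge0$. □

The following estimate will be used to bound the levels and to identify the limit.

**Proposition 2.7** *Let $p\in K$ and $e_j=d^2(v^j,p)+(1-\varepsilon)q_j-d^2(u,p)$. Suppose that $i\le I$ and $f(v^j,p)\le0$ for $i\le j<I$. Let $n$ be the number of Halpern steps among $i,\dots,I-1$. Then*

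$$e_I\le(1-\varepsilon)^n\max\{e_i,0\}+4\varepsilon. \tag{2.8}$$

*In particular, if $p\in S^d$, then every state satisfies*

$$d^2(v^j,p)+(1-\varepsilon)q_j\le d^2(u,p)+4\varepsilon. \tag{2.9}$$

*Proof* Put $E_j=e_j-2\varepsilon^2c_j/m-3\varepsilon$, and let $i\le j<I$. If step $j$ is proximal, (2.1) gives $E_{j+1}\le E_j$. If it is a Halpern step, (2.2) gives $e_{j+1}\le(1-\varepsilon)(e_j+\varepsilon^2)$, so that

$$E_{j+1}\le(1-\varepsilon)(E_j+3\varepsilon+3\varepsilon^2)-3\varepsilon\le(1-\varepsilon)E_j .$$

Since $E_i\le e_i$ and $e_I\le E_I+4\varepsilon$, we obtain (2.8). For (2.9), take $i=0$ and note that $e_0\le0$ by (1.3). □

We close the section with a complexity bound for a single run.

**Theorem 2.8** *Assume that C1–C4 hold, that $D=\sup_{y\in K}d(u,y)<\infty$, and that $f$ is Lipschitz continuous on $K\times K$ in each argument, with constant $M>0$. Put $Q=D^2+1$, and take $0<\varepsilon\le1/(2Q)$, $m=\lceil M^2/\varepsilon^2\rceil$ and $\rho=0$. Then the run is complete after at most $(Q/\varepsilon^2+1)(m+1)$ steps, and its terminal point $v$ satisfies*

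$$\inf_{y\in K}f(v,y)\ge-\delta(M+2D+\delta),\qquad\text{where }\delta=\sqrt{13\varepsilon Q}.$$

*Consequently, as $\tau\to0^+$, a point with $\inf_{y\in K}f(v,y)\ge-\tau$ is found in $O(\tau^{-8})$ steps, with a constant depending only on $M$ and $D$.*

*Proof* We have $q_0\le D^2$, and a Halpern step requires $q_j<D^2$. So all the levels are at most $Q$. Hence rule (b) never applies, and there are at most $Q/\varepsilon^2$ Halpern steps.

In rule (d), (1.5) gives $m\,d^2(v^j,z)\le-f(v^j,z)\le Md(v^j,z)$. Thus $-f(v^j,z)\le M^2/m\le\varepsilon^2$, and the run is never interrupted. The bound on the number of steps follows.

If the run stops with $R(v)=0$, then $v\in S$ by Lemma 1.2(ii). Otherwise apply Proposition 2.6(i), together with $f(v,y)\ge f(w,y)-M\delta$ and $d(v,y)\le2D$. For the last assertion, take $\varepsilon$ proportional to $\tau^2$. □

## 3 A strongly convergent restarted version of the procedure

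Without a Lipschitz constant, we do not know how large $m$ must be for a given tolerance. We therefore perform a search on the tolerance. Define the *score* of a run with tolerance $\varepsilon$ and terminal level $q$ as

$$\sigma=\begin{cases}\varepsilon&\text{if the run is complete,}\\[2pt] \varepsilon+\dfrac1{1+q}&\text{if the run is interrupted.}\end{cases}$$

The Restarted Switching Method (RSM) is defined as follows.

**1. Initialization:** Fix $u\in X$.

**2. Iterative step** ($k=1,2,\dots$): For $\ell=1,\dots,k$, run SP with

$$\varepsilon=2^{-\ell},\qquad m=4^k,\qquad\rho=1/\ell .$$

Select one of these runs with least score, and let $x^k$ be its terminal point.

We denote by $\ell_k$, $\varepsilon_k=2^{-\ell_k}$, $\lambda_k$ and $\sigma_k$ the index, tolerance, terminal level and score of the selected run.

Each iteration of RSM is finite. The runs can be executed one after another, keeping only the best terminal point, so the number of stored points does not grow. A step of SP requires at most two strongly convex programs over $K$, counting the projection in rule (c) as one of them.

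We first show that C5 prevents interruptions at bounded levels.

**Proposition 3.1** *Assume C1–C5, and let $Q\ge1$. There is $\bar\varepsilon\in(0,\frac12]$ with the following property. For each $\varepsilon\in(0,\bar\varepsilon]$ and each $\rho\ge0$, there are only finitely many $m$ for which the run is interrupted by rule (d) at a level not exceeding $Q$.*

*Proof* Suppose not. Then there are $\varepsilon_n\to0$, $\rho_n\ge0$ and infinite sets $N_n\subset\mathbb N$ such that, for each $m\in N_n$, the run with parameters $(\varepsilon_n,m,\rho_n)$ is interrupted by rule (d) at a state $(w^{n,m},\lambda_{n,m})$ with $\lambda_{n,m}\le Q$.

Replacing each $N_n$ by an infinite subset, and then passing to a subsequence in $n$, we may assume that $\sup_{m\in N_n}|\lambda_{n,m}-\lambda|\to0$ for some $\lambda\in[0,Q]$. By Corollary 2.5, there is $\bar x\in K$ such that $w^{n,m_n}\to\bar x$ for every choice of $m_n\in N_n$.

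Let $V$ be the neighborhood of $\bar x$ given by C5. It follows that, for some $n$, all the points $w^{n,m}$ with $m\in N_n$ belong to $V$. Fix such an $n$, and let $\delta$ correspond to $\theta=\varepsilon_n^2$ in C5.

Take $m\in N_n$, and write $w=w^{n,m}$ and $z=z_m(w)$. Since $f(w,z)<-\theta$, we have $d(w,z)>\delta$. By (1.5) and Lemma 1.2(i),

$$m\,d^2(w,z)\le-f(w,z)\le\frac\theta\delta\,d(w,z).$$

Hence $m<\theta/\delta^2$ for all $m\in N_n$. This is impossible, because $N_n$ is infinite. □

**Proposition 3.2** *Assume C1–C5. The following statements hold for RSM.*

(i) *$\sigma_k\to0$. In particular, $\varepsilon_k\to0$ and $\ell_k\to\infty$.*

(ii) *A subsequence of $\{x^k\}$ is bounded if and only if the corresponding subsequence of $\{\lambda_k\}$ is bounded.*

(iii) *If $\lambda_{k_n}\to\lambda<\infty$, then $\{x^{k_n}\}$ converges strongly to a point $\bar x\in S$ with $d^2(u,\bar x)\le\lambda$.*

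*Proof* (i) Given $Q\ge1$, take $\bar\varepsilon$ from Proposition 3.1, and fix $\ell$ with $2^{-\ell}\le\min\{\bar\varepsilon,1/Q\}$. For all large $k$, the $\ell$-th run of iteration $k$ is either complete or interrupted at a level of at least $Q$. Its score is then at most $2/Q$. So $\limsup_k\sigma_k\le2/Q$, and $Q$ is arbitrary.

(ii) Use item (i), Proposition 2.1(iii) and (2.4).

(iii) Convergence follows from Corollary 2.5, and the bound on $d^2(u,\bar x)$ from Proposition 2.1(iii). Since the levels $\lambda_{k_n}$ are bounded and $\sigma_{k_n}\to0$, the selected runs are complete for large $n$. Their thresholds $1/\ell_{k_n}$ tend to $0$, so $\bar x\in S$ by Proposition 2.6(ii). □

We can now prove our main result.

**Theorem 3.3** *Let $K$ be a nonempty closed convex subset of a Hadamard space, and assume that $f$ satisfies C1–C5. Let $\{x^k\}$ be generated by RSM.*

(i) *Every bounded subsequence of $\{x^k\}$ has a strongly convergent subsequence, and every strong cluster point of $\{x^k\}$ belongs to $S$. In particular, if $S=\emptyset$, then $d(u,x^k)\to\infty$.*

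(ii) *If $f$ is coercive, then $\{x^k\}$ is bounded, $S\neq\emptyset$ and $\operatorname{dist}(x^k,S)\to0$.*

(iii) *If C6 holds, then either $d(u,x^k)\to\infty$, or the whole sequence converges strongly to a point of $S$. The second alternative occurs whenever $f$ is coercive.*

(iv) *If $\emptyset\ne S\subset S^d$, in particular if $f$ is pseudo-monotone and $S\ne\emptyset$, then $\{x^k\}$ converges strongly to the unique point of $S$ closest to $u$.*

*Proof* (i) This follows from Proposition 3.2(ii) and (iii).

(ii) In view of item (i) and Proposition 3.2(ii), it suffices to show that $\{\lambda_k\}$ is bounded. Suppose that $\lambda_k\to\infty$ along a subsequence, and restrict $k$ to it.

Let $W_k$ be the finite set of those points of the selected run whose level is at least $\lambda_k/2$. By (2.4), $\min_{v\in W_k}d(u,v)\to\infty$. Listing the sets $W_k$ one after another, we obtain a sequence which tends to infinity. By coercivity, there is $p\in K$ such that $f(v,p)\le0$ for all $v\in W_k$ and all large $k$.

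In the selected run, let $I$ be the terminal index, and let $i$ be the first index with $q_i\ge\lambda_k/2$. For large $k$ we have $i>0$. Proposition 2.1(iv), with $h=\lambda_k/2$, then gives $(1-\varepsilon_k)^n\le2\varepsilon_k/\lambda_k$, where $n$ is the number of Halpern steps among $i,\dots,I-1$. Also, by Proposition 2.1(iii),

$$e_i\le\big(\sqrt{\lambda_k}+1+d(u,p)\big)^2+\lambda_k\le3\lambda_k$$

for large $k$. Therefore (2.8) yields

$$(1-\varepsilon_k)\lambda_k-d^2(u,p)\le e_I\le10\,\varepsilon_k ,$$

which contradicts $\lambda_k\to\infty$.

(iii) Suppose that $d(u,x^k)$ does not tend to infinity. By Proposition 3.2(ii), $\lambda:=\liminf_k\lambda_k$ is finite, and clearly $\lambda\ge q_0$. Choose a subsequence with $\lambda_{k_n}\to\lambda$. By Proposition 3.2(iii), $x^{k_n}\to s$ for some $s\in S$.

Let $a$, $M$ and $V$ be given by C6 at $s$. Take $x\in V$ with $\theta:=Md^a(x,s)\le2$. By Lemma 1.2(i),

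$$R(x)\le\sup_{t\ge0}\Big\{\theta\max\{1,t\}-\frac{t^2}2\Big\}\le\max\Big\{\theta,\frac{\theta^2}2\Big\}=M\,d^a(x,s). \tag{3.1}$$

We claim that $\lambda_k\le\lambda$ for all large $k$. Suppose instead that $\lambda_k>\lambda$ for infinitely many $k$. For each such $k$, let $(v^j,q_j)$ be the last state of the selected run with $q_j\le\lambda$. Then $\lambda-q_j<\varepsilon_k^2$. This state is not terminal, so rule (a) did not apply to it, and

$$R(v^j)>1/\ell_k. \tag{3.2}$$

Apply (2.6), with $Q=\lambda+1$, to the states $(v^j,q_j)$ and $(x^{k_n},\lambda_{k_n})$. Letting $n\to\infty$ with $k$ fixed, we obtain

$$d(v^j,s)\le\varepsilon_k+12\sqrt Q\,\varepsilon_k^{1/4}\le13\sqrt Q\;2^{-\ell_k/4}.$$

So (3.1) applies to $v^j$ when $k$ is large. Together with (3.2), it gives

$$\frac1{\ell_k}<M\big(13\sqrt Q\big)^a\,2^{-a\ell_k/4}.$$

This is impossible, since $\ell_k\to\infty$. The claim is proved.

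It follows that $\lambda_k\to\lambda$. By Proposition 3.2(iii), the whole sequence $\{x^k\}$ converges strongly to a solution. The last assertion is a consequence of item (ii).

(iv) Let $p=P_{S^d}(u)$. By (2.9),

$$d^2(x^k,p)+(1-\varepsilon_k)\lambda_k\le d^2(u,p)+4\varepsilon_k, \tag{3.3}$$

so $\{\lambda_k\}$ is bounded. By Proposition 3.2(iii), every subsequence has a further subsequence along which $\lambda_k\to\lambda$ and $x^k\to\bar x\in S$, with $d^2(u,\bar x)\le\lambda$. Since $\bar x\in S^d$, taking limits in (3.3) gives

$$d^2(\bar x,p)+\lambda\le d^2(u,p)\le d^2(u,\bar x)\le\lambda .$$

Hence $\bar x=p$. Thus $x^k\to p$ and $p\in S$. As $S\subset S^d$, the point $p$ is the unique point of $S$ closest to $u$. □

In terms of the assumptions of Iusem and Mohebbi (2020), Theorem 3.3 and Proposition 1.4 give the following. Neither statement uses B6.

**Corollary 3.4** *Assume that $f:X\times X\to\mathbb R$ satisfies B1–B3, and let $\{x^k\}$ be generated by RSM.*

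(i) *If $f$ is quasi-monotone on $K$, is coercive and satisfies B5, then $\{x^k\}$ converges strongly to a solution of $EP(f,K)$.*

(ii) *Suppose that $f$ satisfies B4 and one of the following holds: $f$ is uniformly continuous on bounded sets; $K$ is locally compact; or every nontrivial geodesic of $X$ extends to a geodesic ray. Then $x^k\to P_S(u)$ if $S\neq\emptyset$, and $d(u,x^k)\to\infty$ if $S=\emptyset$.*

We finish by recording the limits of these results. They concern RSM, and we make no claim about the behavior of EMLH under the weaker hypotheses. If neither C6 nor the inclusion $S\subset S^d$ holds, we have proved only the conclusions of Theorem 3.3(i) and (ii), not convergence of the whole sequence. We do not know whether C5 and C6 can be removed altogether for a method which stores a fixed number of points. Finally, we do not claim that the exponent in Theorem 2.8 is optimal.
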